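# Proof Tags for the Revision of Defeasible Logic Preferences: $k$ Changes Need Arity $k+1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Defeasible Logic a conclusion can sometimes be overturned by changing only the preferences between rules. Governatori, Olivieri, Scannapieco and Cristani introduced auxiliary proof tags to recognise when this is possible. They suggested, on the grounds of NP-completeness, that no simple condition on tags does so in general.

We prove this without complexity assumptions, and determine how far tags can go. We let tags label tuples of literals and rules, and define them by any iteration of first-order conditions with counting over the unordered theory. To separate the theories where $k$ changes of preference succeed from those where no number of changes does, tags of arity $k+1$ are necessary and sufficient. This holds for each of contraction, revision and expansion.

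By contrast, on loop-free theories with any fixed number of conflicts, binary tags decide all three problems.

## 1 Introduction

A party to a dispute usually has to accept the facts and the norms, but may contest which of two conflicting norms prevails. Governatori, Olivieri, Scannapieco and Cristani [1] model this in Defeasible Logic as a change of the superiority relation. They distinguish three *canonical cases*: contraction, revision and expansion.

Their main instrument is the *proof tag*, a label attached to a literal by an inductive condition. They introduce eight auxiliary tags, a binary relation of dependency and a notion of reachability, and use them to classify the situations where a change succeeds. For contraction the classification meets a sequence of counterexamples. Having proved the problem NP-complete, the authors suggest that there may be no simple condition on tags for it [1, Sect. 5.1].

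NP-completeness cannot establish this unconditionally. It also says nothing about small revisions, since for fixed $k$ one can try all changes of $k$ preferences in polynomial time. One could therefore hope that better tags would at least recognise the cases that turn on one or two preferences.

In this paper we consider all systems of tags defined by iterating first-order conditions with counting. The conditions may be arbitrarily large and non-monotonic. They see the facts, rules and preferences, but not the order in which these are listed. The *arity* of a system is the largest number of literals or rules that one tag labels jointly. We prove the following.

1. For every $k\ge1$ and each canonical case, the least arity that separates "$k$ changes suffice" from "no change succeeds" is exactly $k+1$ (Theorem 15). Thus tags on single literals miss revisions by a single preference, and no system characterises any canonical case.
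2. The lower bound holds for loop-free theories with no facts, no initial preferences and at most two antecedents per rule. For contraction, one antecedent is enough (Theorem 17).
3. On loop-free theories with at most $n$ conflicts, binary tags characterise each canonical case, whatever the fixed number $n$. Unary tags do not if $n\ge10$ (Theorem 18).

Along the way we find that the criterion for expansion and revision in [1, Prop. 9] is incorrect. By the first result, further tags cannot turn it into a characterisation.

Section 2 gives a legal illustration. Section 3 recalls the logic and defines tag systems. Section 4 proves the main theorem, and Section 5 analyses restricted theories and minimal change. Sections 6 and 7 discuss related work and open questions.

## 2 Preferences and Tags in Legal Reasoning

Suppose that Dana's claim turns on two points, each governed by a pair of conflicting norms: whether she is a resident, and whether she is an employee or a contractor. The claim must be both admissible and well founded. The procedural norms admit claims by resident employees and by non-resident contractors. The substantive norms protect resident contractors and non-resident employees.

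Dana's lawyer can win on admissibility, and can win on the merits. Neither aim by itself commits him to a position on either point. Still, no ranking of the norms wins the case.

Tags are meant to give such a verdict without trying the rankings. For Dana it is not enough to record the individual positions to which an aim commits her, because the obstacle lies in their combination. Our question is how many things a tag has to speak about at once.

## 3 Defeasible Logic

We follow [1], and so use defeasible rules only. A *theory* $D=(F,R,>)$ has a finite consistent set $F$ of facts, a finite set $R$ of named rules and an acyclic relation $>$ on $R$. A rule $r$ has a set $A(r)$ of antecedents and a head $C(r)$. We write $R[q]$ for the rules with head $q$, and ${\sim}q$ for the complement of $q$. The literals of $D$ are both literals over each atom that occurs in it.

A *proof* is a finite sequence of lines $\pm\partial q$. At a given line, a rule is *applicable* if $+\partial a$ occurs earlier for all its antecedents $a$. It is *discarded* if $-\partial a$ occurs earlier for one of them. The lines must satisfy these conditions.

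- $+\partial q$: either $q\in F$; or ${\sim}q\notin F$, some rule in $R[q]$ is applicable, and each $s\in R[{\sim}q]$ is discarded or has $t>s$ for an applicable $t\in R[q]$.
- $-\partial q$: $q\notin F$, and one of the following holds: ${\sim}q\in F$; all rules in $R[q]$ are discarded; or some $s\in R[{\sim}q]$ is applicable and every $t\in R[q]$ with $t>s$ is discarded.

We call $q$ *proved* if $D\vdash+\partial q$ and *refuted* if $D\vdash-\partial q$. A *conflict* is an atom with rules for both of its literals. The dependency graph has an edge from the atom of each antecedent of a rule to the atom of its head. A theory is *loop-free* if this graph is acyclic.

We use three known properties [4,5]. No literal is both proved and refuted (*coherence*). No two complementary literals are both proved (*consistency*). In a loop-free theory every literal is proved or refuted (*decisiveness*).

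**Definition 1.** An *instance* of a canonical case is a pair $(D,p)$ that meets the premise below.

| Case | Premise | Goal |
|---|---|---|
| contraction | $p$ is proved | $-\partial p$ |
| revision | $p$ is proved | $+\partial{\sim}p$ |
| expansion | $p$ and ${\sim}p$ are refuted | $+\partial p$ |

The goal is *attainable* if it is a conclusion of $(F,R,>')$ for some acyclic $>'$. It is *$k$-attainable* if $>'$ can be obtained from $>$ by at most $k$ additions and deletions of pairs.

To speak about all possible tags, we view a theory as a finite structure. Its *elements* are its literals and rules. Its *basic relations* are equality, being a rule, being a positive literal, being a fact, and the relations $a={\sim}b$, $a\in A(r)$, $a=C(r)$ and $r>s$.

**Definition 2.** A *tag of arity $n$* is a symbol for an $n$-ary relation on elements. *Conditions* are built from basic relations and tags by Boolean connectives and *counting tests*
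$$Q(\#y\,\psi_1,\dots,\#y\,\psi_m).$$
Here $\#y\,\psi$ is the number of elements $y$ satisfying the condition $\psi$, and $Q$ is any relation on natural numbers. The *depth* of a condition is the nesting depth of its counting tests.

The quantifiers $\exists$ and $\forall$ are particular counting tests.

**Definition 3.** A *tag system* consists of finitely many tags, including a unary *output* tag, and a finite program. The program is built from assignments $T:=\{\bar x:\phi(\bar x)\}$, where $\phi$ has no free variables outside $\bar x$, by sequencing and by while-loops guarded by closed conditions. All tags are initially empty. The system *accepts* $(D,p)$ if it halts on $D$ with $p$ in the output tag. Its *arity* is the largest arity of its tags.

A system is *standard* if each tag $T$ has one first-order condition $\phi_T$, in which tags occur only positively, and the program adds the tuples satisfying each $\phi_T$ to $T$ until there are no more to add.

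A standard system is a proof theory of the usual kind: a tuple receives a tag exactly when there is a proof of this in which every line satisfies its condition with respect to the earlier lines. Our upper bounds use standard systems.

Our lower bounds hold for all systems, which can also test the absence of a tag, withdraw tags, and alternate least and greatest fixed points. The tags $\pm\Sigma,\pm\sigma,\pm\omega,\pm\varphi$ of [1], together with $\pm\partial$, form a system of arity one. Adding dependency and $\partial$-reachability gives a system of arity two.

**Definition 4.** A system is *$k$-adequate* for a canonical case if it accepts every instance whose goal is $k$-attainable and no instance whose goal is unattainable. It is *exact* if it accepts precisely the instances whose goal is attainable.

Adequacy is a weak demand, since either answer is allowed when the goal is attainable only by more than $k$ changes. We close the section by formalising Dana's case.

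*Example 1.* Take no facts, no preferences, and the rules
$$\begin{array}{llll}
\Rightarrow a & \Rightarrow\neg a & \Rightarrow b & \Rightarrow\neg b\\
a,b\Rightarrow \mathit{adm}\quad & \neg a,\neg b\Rightarrow \mathit{adm}\quad & a,\neg b\Rightarrow \mathit{wf}\quad & \neg a,b\Rightarrow \mathit{wf}\\
\mathit{adm},\mathit{wf}\Rightarrow p.
\end{array}$$
Forward chaining reaches $p$, which is the meaning of $+\Sigma p$. In the sense of [1, Defs. 5 and 7], every antecedent depends only on itself, so $p$ is $\partial$-reachable. Proposition 9 of [1] then asserts that $+\partial p$ is attainable. By consistency, however, $\mathit{adm}$ and $\mathit{wf}$ are never both proved.

## 4 Recognising changes of preferences

We begin with the upper bound. We then isolate a property that makes theories indistinguishable by tags of arity $k$, and construct theories that have it.

### 4.1 Arity $k+1$ is sufficient

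A tag can name the conflicts to be reopened. It needs only two ways of settling each: one side wins outright, or neither is preferred.

**Definition 5.** A *$k$-setting* $\sigma$ consists of literals $a_1,\dots,a_k$ and bits $\mu_1,\dots,\mu_k$. The relation $>_\sigma$ holds only between rules with complementary heads. For such rules $r,s$:

- if no $a_i$ has the same atom as $C(r)$, then $r>_\sigma s$ iff $r>s$;
- otherwise, for the least such $i$, $r>_\sigma s$ iff $\mu_i=1$ and $C(r)=a_i$.

We put $D_\sigma=(F,R,>_\sigma)$.

**Lemma 6.** *Every $>_\sigma$ is acyclic. Suppose that $>'$ is acyclic and agrees with $>$ on pairs of rules with complementary heads, except at $k$ or fewer atoms. Then for some $k$-setting $\sigma$, every conclusion of $D'=(F,R,>')$ is a conclusion of $D_\sigma$.*

*Proof.* A cycle of $>_\sigma$ would stay among the rules for one atom. There the relation is part of $>$, or is empty, or points from one side to the other. So there is no cycle.

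List $k$ atoms that include the exceptional ones, with repetitions if needed. If $D'$ proves a literal over the $i$th atom, let $a_i$ be this literal, which is unique by consistency, and let $\mu_i=1$. Otherwise let $a_i$ be the atom and $\mu_i=0$.

We check line by line that a proof in $D'$ is a proof in $D_\sigma$. Only the clauses that mention superiority, at a listed atom, need attention. If $+\partial q$ is obtained from an applicable rule, that rule is superior in $D_\sigma$ to all of $R[{\sim}q]$. If $-\partial q$ is obtained from an applicable $s\in R[{\sim}q]$, then by coherence $D'$ does not prove $q$. Hence no $t\in R[q]$ has $t>_\sigma s$. In both cases the line remains valid. ∎

**Proposition 7.** *Each canonical case has a standard $k$-adequate system of arity $k+1$.*

*Proof.* For every $\mu\in\{0,1\}^k$ introduce tags $\pm\partial_\mu(a_1,\dots,a_k,q)$ on literals. Their conditions are those of $\pm\partial q$, with $>$ replaced by the first-order definition of $>_\sigma$ for $\sigma=(\bar a,\mu)$, and with $\bar a$ and $\mu$ unchanged in all references to earlier lines. These tags record the conclusions of the theories $D_\sigma$.

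Output $p$ if its goal holds in some $D_\sigma$. Since $k$ changes affect the pairs with complementary heads at no more than $k$ atoms, Lemma 6 gives adequacy. ∎

### 4.2 Indistinguishable theories

The theories in the lower bound differ by a local defect, which can be moved from place to place by isomorphisms. What matters is that no $k$ elements can witness the move.

**Definition 8.** Let $D_0,\dots,D_N$ be theories with the same elements, each element having a *level* in $\{0,\dots,N\}$. A tuple *avoids* $c$ if none of its components has level $c$. The theories form a *$(k,N)$-family* if the following hold for all $c,c'\in\{1,\dots,N\}$.

- **(A)** The basic relations of $D_c$ and $D_0$ agree on tuples that avoid $c$.
- **(B)** There is a level-preserving isomorphism $\tau_{cc'}:D_c\to D_{c'}$ that fixes all elements of level below $\min(c,c')$ or above $\max(c,c')$.
- **(C)** Every tuple $\bar a$ of length at most $k$ that avoids $c$ and $c'$ is mapped to $\tau_{cc'}(\bar a)$ by some automorphism of $D_0$.

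**Lemma 9.** *Consider a system of arity at most $k$ whose conditions have depth at most $\rho$, and a $(k,N)$-family with $N\ge(k+1)2^\rho$. For every literal $p$ of level $0$, the system accepts $(D_0,p)$ iff it accepts $(D_1,p)$.*

*Proof.* We show that the runs on $D_0,\dots,D_N$ execute the same instructions and maintain the following invariant.

> $(*)$ For each $c\ge1$, the tags of $D_c$ and $D_0$ agree on tuples that avoid $c$.

This holds initially. As long as the runs have executed the same assignments, isomorphisms between the theories, including automorphisms, also preserve the tags.

*Claim.* Assume $(*)$. Let $\phi$ have depth at most $n$, let $I\subseteq\{1,\dots,N\}$ be an interval of $2^n$ levels, and let $c\in I$. If $\bar a$ is a tuple of any length with no level in $I$, then $\phi(\bar a)$ has the same value in $D_c$ and $D_0$.

We argue by induction on $\phi$. The atomic cases are (A) and $(*)$, and the Boolean cases are immediate.

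For a counting test, split $I$ into two halves. For each level $\ell$, choose a half $I_\ell$ that does not contain $\ell$, and a level $c_\ell\in I_\ell$. For $b$ of level $\ell$ put $f(b)=\tau_{cc_\ell}(b)$. The map $f$ permutes each level, so it is a bijection. By (B), $\tau_{cc_\ell}$ fixes $\bar a$. For each condition $\psi$ counted by the test, we therefore have
$$D_c\models\psi(\bar a,b)\iff D_{c_\ell}\models\psi(\bar a,f(b))\iff D_0\models\psi(\bar a,f(b)).$$
The second step is the inductive hypothesis for $I_\ell$. All the counts agree, and the claim follows.

Applied to the empty tuple, the claim shows that each loop guard has the same value in all the theories.

Now consider an assignment $T:=\{\bar x:\phi(\bar x)\}$ and a tuple $\bar a$, of the arity of $T$, that avoids $c$. It has at most $k$ components, so one of $k+1$ disjoint intervals of length $2^\rho$ contains none of its levels. Take $c'$ in that interval. By (B), the claim and (C), in this order,
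$$D_c\models\phi(\bar a)\iff D_{c'}\models\phi(\tau_{cc'}\bar a)\iff D_0\models\phi(\tau_{cc'}\bar a)\iff D_0\models\phi(\bar a).$$
Thus $(*)$ is preserved. The runs either all halt or all diverge, and $p$ avoids level $1$. ∎

### 4.3 The construction

Our theories choose a vector, carry it through a long sequence of changes of basis, and compare the result with the original. Each preference chooses two coordinates, while each element of the theory concerns at most two linear forms.

Fix $k,N\ge1$, put $d=2k$, and let $K$ be a finite field. Let $B_0,\dots,B_N$ be invertible $d\times d$ matrices over $K$, with $B_0$ and $B_N$ the identity. Put $M_i=B_iB_{i-1}^{-1}$.

We introduce *wires*, each carrying a linear form in $v\in K^d$. For $1\le a\le d$, level $0$ has the wire $x_{0,a}$, with $x_{0,a}(v)=v_a$. For $1\le a,b\le d$, level $i\ge1$ has the wire $w_{i,a,b}$, with
$$w_{i,a,b}(v)=\sum_{t\le b}M_i[a,t]\,(B_{i-1}v)_t .$$
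We also write $x_{i,a}$ for $w_{i,a,d}$, so that $x_{i,a}(v)=(B_iv)_a$.

Let $\Lambda_i$ list the forms of the wires of level $i$ and, if $i\ge1$, those of $x_{i-1,1},\dots,x_{i-1,d}$. For $i\ge1$ this list depends only on $B_{i-1}$ and $B_i$. The next lemma puts separated levels in general position.

**Lemma 10.** *The field and the matrices can be chosen with the following property. Let $1\le c<c'\le N$, and select at most $d$ entries from the lists $\Lambda_i$ with $i\notin\{c,c'\}$. Let $W$ be the span of the entries selected with $c<i<c'$, and $U$ the span of the other selected entries. Then $U\cap W=\{0\}$.*

*Proof.* Let $\kappa=|K|$, and choose $B_1,\dots,B_{N-1}$ independently and uniformly among the invertible matrices. Fix $c$, $c'$ and the positions of the selected entries.

Multiply each of $B_c,\dots,B_{c'-1}$ on the right by one further independent, uniformly random invertible matrix $S$. The joint distribution of the matrices is unchanged. The space $U$ is unaffected, because its lists involve none of these matrices. For $c<i<c'$ the matrix $M_i$ is unaffected, so each form $\lambda$ in $\Lambda_i$ becomes $v\mapsto\lambda(Sv)$.

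Condition on the matrices before multiplication. Each line of $W$ is sent to a uniformly random line in the space of forms. Since $\dim U+\dim W\le d$, the probability that one of them lands in $U$ is at most
$$\frac{\kappa^{\dim W}-1}{\kappa-1}\cdot\frac{\kappa^{\dim U}-1}{\kappa^{d}-1}\le\frac1{\kappa-1}.$$
The number of choices of $c$, $c'$ and positions depends only on $k$ and $N$. For a large enough field, the union bound gives the result. ∎

Let $\delta_1,\dots,\delta_m$ be the non-zero vectors of $K^2$, and let $e=(1,0,\dots,0)\in K^d$. For each wire $w$ and each $\beta\in K$ we use an atom $[w=\beta]$.

**Definition 11.** The theory $D_0$ has no facts, no preferences, and the rules below. The indices range over $1\le j\le k$, $\alpha\in K^2$, $1\le t\le m$, $1\le i\le N$, $1\le a\le d$, $2\le b\le d$ and $\beta,\gamma\in K$. The symbol $z_{j,\alpha,0}$ stands for $y_{j,\alpha}$.

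$$\begin{array}{ll}
\text{(R1)} & \Rightarrow s_{j,\alpha}\qquad\quad \Rightarrow\neg s_{j,\alpha}\\[2pt]
\text{(R2)} & s_{j,\alpha}\Rightarrow y_{j,\alpha}\qquad\quad s_{j,\alpha}\Rightarrow\neg y_{j,\alpha+\delta_t}\\[2pt]
\text{(R3)} & z_{j,\alpha,t-1},\ \neg y_{j,\alpha+\delta_t}\Rightarrow z_{j,\alpha,t}\\[2pt]
\text{(R4)} & z_{j,\alpha,m}\Rightarrow[x_{0,2j-1}=\alpha_1]\qquad\quad z_{j,\alpha,m}\Rightarrow[x_{0,2j}=\alpha_2]\\[2pt]
\text{(R5)} & [x_{i-1,1}=\beta]\Rightarrow[w_{i,a,1}=M_i[a,1]\beta]\\
 & [w_{i,a,b-1}=\gamma],\ [x_{i-1,b}=\beta]\Rightarrow[w_{i,a,b}=\gamma+M_i[a,b]\beta]\\[2pt]
\text{(R6)} & [x_{0,1}=\beta],\ [x_{N,1}=\beta]\Rightarrow g\\[2pt]
\text{(R7)} & \Rightarrow h\qquad g\Rightarrow\neg h\qquad h\Rightarrow p\qquad g\Rightarrow\neg p
\end{array}$$

A rule is named by its schema and its indices. The rules (R5) with index $i$, and both literals over $[w=\beta]$ for a wire $w$ of level $i$, have level $i$. All other elements have level $0$.

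For $1\le c\le N$, the theory $D_c$ is obtained by altering each rule (R5) of level $c$, keeping its name. Its antecedent $[x=\beta]$ of level $c-1$ is replaced by $[x=\beta-x(e)]$.

Intuitively, $D_c$ adds $e$ to the vector as it passes level $c$. All these theories are loop-free.

**Lemma 12.** *If the matrices are as in Lemma 10, then $D_0,\dots,D_N$ form a $(k,N)$-family. For $k=1$ this holds for every choice of field and matrices.*

*Proof.* Property (A) is immediate.

For $v\in K^d$, define the *translation* $\theta_v$ as follows.

- In the literals over $s$, $y$, $z$ and in the rules (R1)–(R4), it adds $(v_{2j-1},v_{2j})$ to $\alpha$.
- In the literals over $[w=\beta]$, it adds $w(v)$ to $\beta$.
- In a rule (R5), it adds to each of $\beta$ and $\gamma$ the value at $v$ of the wire in the corresponding antecedent.
- In a rule (R6), it adds $v_1$ to $\beta$.
- It fixes all other elements.

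By linearity, and because $x_{N,1}(v)=v_1$, this is an automorphism of $D_0$. The image of an element of level $i$ is determined by the values at $v$ of at most two entries of $\Lambda_i$. The element is fixed when these values vanish.

For (B), let $\tau_{cc}$ be the identity. For $c<c'$, let $\tau_{cc'}$ act as $\theta_{-e}$ on the levels $c,\dots,c'-1$ and as the identity elsewhere, and let $\tau_{c'c}$ be its inverse.

The only relations between distinct levels are the antecedents of (R5), which link $i$ to $i-1$, and those of (R6), which link the fixed levels $0$ and $N$. It is therefore enough to check a rule (R5) of level $c$ or $c'$ that has index $\beta$ and reads a wire $x$ of the preceding level.

- At level $c$, the rule has in $D_c$ the antecedent $[x=\beta-x(e)]$, which is fixed. The image of the rule has index $\beta-x(e)$, so it has this antecedent in $D_{c'}$.
- At level $c'$, the rule is fixed. Its antecedent $[x=\beta]$ in $D_c$ is mapped to $[x=\beta-x(e)]$, which is its antecedent in $D_{c'}$.

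For (C) with $k=1$, note that on a single element $\tau_{cc'}$ agrees with one of $\theta_0$, $\theta_e$ and $\theta_{-e}$.

In general, let $c<c'$, and let $\bar a$ have length at most $k$ and avoid both levels. Its components select at most $2k=d$ entries from the lists. Let $W$ and $U$ be the spans of Lemma 10. As $U\cap W=\{0\}$, there is a linear functional on the space of forms that vanishes on $U$ and sends each $\lambda\in W$ to $-\lambda(e)$. Every such functional is evaluation at some $v\in K^d$. Then $\theta_v(\bar a)=\tau_{cc'}(\bar a)$ and $\theta_{-v}(\bar a)=\tau_{c'c}(\bar a)$. ∎

### 4.4 The three canonical cases

It remains to see that $D_0$ can be revised and $D_1$ cannot. Let $G$ be the set of rules (R3)–(R6). We say that a literal *follows* from a set $Y$ of literals over the atoms $y_{j,\alpha}$ if it is obtained from $Y$ by forward chaining with $G$. Put
$$Y_0=\{y_{j,0}:j\le k\}\cup\{\neg y_{j,\alpha}:j\le k,\ \alpha\ne0\}.$$

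**Lemma 13.** *In $D_0$, the literal $g$ follows from $Y_0$. In $D_1$, it follows from no consistent $Y$.*

*Proof.* In $D_0$ we obtain from $Y_0$ every $z_{j,0,m}$, then $[w=0]$ for every wire $w$, and then $g$.

In $D_1$, the literal $z_{j,\alpha,m}$ follows only if $Y$ contains $y_{j,\alpha}$ and all $\neg y_{j,\alpha'}$ with $\alpha'\ne\alpha$. If $Y$ is consistent, this happens for at most one $\alpha$ for each $j$. Let $(v_{2j-1},v_{2j})$ be this $\alpha$, or $0$ if there is none.

Then $[x_{0,a}=\beta]$ follows only for $\beta=v_a$. A rule of level $1$ that reads $x_{0,a}$ can thus fire only if its index is $\beta=v_a+e_a$. By induction along the wires of positive level, $[w=\beta]$ follows only for $\beta=w(v+e)$. A rule (R6) would need both $\beta=v_1$ and $\beta=v_1+1$. ∎

**Proposition 14.** *Both $D_0$ and $D_1$ prove $p$ and refute $g$ and $\neg g$. In $D_0$, adding $k$ preferences yields $-\partial p$, $+\partial\neg p$ and $+\partial g$. In $D_1$, none of these three goals is attainable.*

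*Proof.* No rule opposes a rule of $G$. Hence, under any superiority relation, $g$ is proved iff it follows from the set $Y$ of proved $y$-literals, and this set is consistent. If $g$ is not proved, it is refuted. In that case (R7) proves $h$ and then $p$, whatever the preferences.

Under the empty relation, every $s_{j,\alpha}$ is refuted. So $Y$ is empty and $g$ is refuted. There is no rule for $\neg g$. This gives the first statement.

In $D_0$, prefer the rule for $s_{j,0}$ to the rule for $\neg s_{j,0}$, for each $j$. Then $s_{j,\alpha}$ is proved iff $\alpha=0$, and (R2) gives $Y=Y_0$. So $g$ is proved. The two rules for $h$ and $\neg h$ are now applicable and unranked, so $h$ is refuted. Thus $p$ is refuted and $\neg p$ is proved.

In $D_1$, Lemma 13 shows that $g$ is never proved, so $p$ always is. Coherence and consistency exclude the other two goals. ∎

We can now state the main result.

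**Theorem 15.** *For every $k\ge1$ and each canonical case, the least arity of a $k$-adequate tag system is $k+1$. The upper bound is attained by a standard system on all theories. The lower bound holds already on loop-free theories with no facts, an empty superiority relation and at most two antecedents per rule.*

*Proof.* The upper bound is Proposition 7. Given a system of arity at most $k$, let $\rho$ bound the depth of its conditions, and take the family of Lemma 12 with $N=(k+1)2^\rho$. Use the literal $p$ for contraction and revision, and $g$ for expansion. By Proposition 14, a $k$-adequate system must accept the instance in $D_0$ and must not accept the one in $D_1$. Lemma 9 rules this out. ∎

An exact system would be $k$-adequate for every $k$, so we obtain the following.

**Corollary 16.** *No tag system is exact for contraction, for revision or for expansion, even on the restricted theories of Theorem 15.*

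## 5 Analysis of restricted problems

We examine two restrictions under which tags might do better, and then turn to minimal change.

### 5.1 Rules with one antecedent

The counterexamples that prompted the suggestion in [1] use rules with at most one antecedent. On such theories the canonical cases behave differently.

**Theorem 17.** *Consider loop-free theories with no facts and at most one antecedent per rule. For expansion and revision there are exact standard systems of arity one. For contraction, the least arity of a $k$-adequate system is $k+1$, for every $k\ge1$.*

*Proof.* If $+\partial q$ is attainable, then $+\Sigma q$ holds. Conversely, $+\Sigma q$ gives a chain of rules leading to $q$, and loop-freeness makes the atoms of their heads distinct. Take the relation that prefers each rule of the chain to all its opponents. It is acyclic and proves $q$. This settles expansion and revision.

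For contraction we turn each $D_c$ into a theory $D'_c$ with no facts and no preferences. Keep the rules (R1) and all atoms except $h$. Call the atoms $z_{j,\alpha,t}$ with $t\ge1$, the atoms $[w=\beta]$ and the atom $g$ *inner*. Add an atom $\langle r\rangle$ for each $r\in G$.

To *define* a literal $\ell$ by a set $L$ of literals is to add a new atom $n_\ell$ and the rules
$$a\Rightarrow\ell\quad(a\in L),\qquad \Rightarrow n_\ell,\qquad a\Rightarrow\neg n_\ell\quad(a\in L),\qquad n_\ell\Rightarrow{\sim}\ell .$$
While these rules are unranked, they prove $\ell$ if a member of $L$ is proved, and ${\sim}\ell$ if all members are refuted. We define:

- each $y_{j,\alpha}$ by $\{s_{j,\alpha}\}$;
- each $\neg\langle r\rangle$ by $\{{\sim}a:a\in A(r)\}$;
- each inner atom $u$ by $\{\langle r\rangle:C(r)=u\}$.

Next consider the following *clauses*:

- $\{g\}$;
- $\{\neg\langle r\rangle,a\}$, for $r\in G$ and $a\in A(r)$;
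- $\{\neg u\}\cup\{\langle r\rangle:C(r)=u\}$, for inner $u$.

As in the 3-SAT reduction of [1], add for each clause $L$ a new atom $o_L$ and the rules
$$\Rightarrow o_L,\qquad a\Rightarrow\neg o_L\quad(a\in L),\qquad o_L\Rightarrow p .$$
The resulting theory is loop-free and has at most one antecedent per rule.

Suppose first that there are preferences only among the rules (R1). By induction along $G$, an inner atom is proved if it follows from the proved $y$-literals, and its negation is proved otherwise. Likewise $\langle r\rangle$ is proved if all of $A(r)$ is, and $\neg\langle r\rangle$ otherwise. So every clause other than $\{g\}$ contains a proved literal, and $p$ is refuted iff $g$ is proved.

With no preferences, no positive $y$-literal is proved, so no inner atom follows and $p$ is proved. With the $k$ preferences of Proposition 14, the proved $y$-literals form $Y_0$, so $p$ is refuted in $D'_0$.

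Suppose now that some superiority relation refutes $p$ in $D'_1$. There is no rule for $\neg p$, so every $o_L$ is refuted, and hence every clause contains a proved literal. In particular $g$ is proved. By consistency, every proved inner atom is the head of some $r\in G$ with $\langle r\rangle$ proved, and then all antecedents of $r$ are proved. As $G$ is loop-free, $g$ follows from the consistent set of proved $y$-literals. This contradicts Lemma 13.

Finally we check that the theories $D'_c$ form a $(k,N)$-family. Give each element an *owner* in $D_c$.

- A retained element owns itself.
- A rule $r\in G$ owns the literals over $\langle r\rangle$, the new elements of the definition of $\neg\langle r\rangle$ and of the clauses $\{\neg\langle r\rangle,a\}$, and the rules with antecedent $\langle r\rangle$.
- Every other new element belongs to the definition or to a clause of a $y$-atom or inner atom, which owns it.

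An element is named by its owner and its role. The role records, where relevant, whether the first or second antecedent displayed in Definition 11 is concerned. Give each element the level of its owner.

Then $D'_c$ differs from $D'_0$ only in antecedents of rules of level $c$, which is (A). The maps $\theta_v$ and $\tau_{cc'}$ respect the displayed order of antecedents, so they induce isomorphisms by acting on owners and keeping roles. This gives (B). For (C), use the translation that the proof of Lemma 12 provides for the tuple of owners. Lemma 9 now gives the lower bound, and Proposition 7 the upper bound. ∎

### 5.2 Theories with few conflicts

In Theorem 15 the $k$ preferences are chosen among many conflicts. If a theory has only $n$ conflicts, naming all of them gives an exact system of arity $n+1$. One might expect this to be optimal too, but on loop-free theories the hierarchy collapses.

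**Theorem 18.** *For every $n\ge1$ and each canonical case, there is a standard system of arity two that is exact on loop-free theories with at most $n$ conflicts. If $n\ge10$, no system of arity one is even $1$-adequate on these theories.*

*Proof.* For the lower bound, use Definition 11 with $k=1$, the two-element field and identity matrices. The conflicts are four $s$-atoms, four $y$-atoms, $h$ and $p$. Lemmas 9 and 12 and Proposition 14 apply as before.

For the upper bound, let $\sigma$ range over $n$-settings. Quantification over $\sigma$ is first-order: it consists of $n$ quantifiers over literals and a finite conjunction or disjunction over the bits. By Lemma 6, a goal is attainable iff it holds in some $D_\sigma$.

At each conflict $>_\sigma$ takes one of at most four forms, so there are at most $4^n$ distinct relations $>_\sigma$. The *profile* of a literal is the set of those under which it is proved. By decisiveness it is refuted under the others. There are at most $\Pi=2^{4^n}$ profiles. We use a binary tag $E$ for equality of profiles.

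Define conditions $V^\pm_t(\sigma,x)$, which are formulas and not tags. Both $V_0^\pm$ are false. The condition $V^\pm_{t+1}(\sigma,x)$ is the proof condition for $\pm\partial x$ in $D_\sigma$, with each test for an earlier line $+\partial a$ or $-\partial a$ replaced, respectively, by
$$\exists a'\,\big(E(a,a')\wedge V^+_t(\sigma,a')\big)\qquad\text{or}\qquad\exists a'\,\big(E(a,a')\wedge V^-_t(\sigma,a')\big).$$
These conditions are positive in $E$, and by induction $V^\pm_t$ implies $V^\pm_{t+1}$. Write $V^\pm$ for $V^\pm_{\Pi+1}$. The condition for $E(x,x')$ is that $x$ and $x'$ are literals and
$$\forall\sigma\ \Big[\big(V^+(\sigma,x)\wedge V^+(\sigma,x')\big)\vee\big(V^-(\sigma,x)\wedge V^-(\sigma,x')\big)\Big].$$

*Soundness.* Suppose that all pairs in $E$ have equal profiles. By induction on $t$, $V_t^\pm(\sigma,x)$ implies $D_\sigma\vdash\pm\partial x$. So every pair added to $E$ also has equal profiles, and the supposition holds throughout the run.

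*Completeness.* The *height* of a literal is the length of a longest path to its atom in the dependency graph. Let $\pi(\eta)$ be the number of profiles of literals of height less than $\eta$. We prove by induction on $\eta$ that, for the final value of $E$:

1. if $x$ has height $\eta$ and $D_\sigma\vdash\pm\partial x$, then $V^\pm_{\pi(\eta)+1}(\sigma,x)$ holds;
2. $E$ contains all pairs of literals of height at most $\eta$ with equal profiles.

For (1), consider a test in the proof condition of $x$ that asks for a conclusion $\pm\partial a$ of $D_\sigma$. The literal $a$ has height less than $\eta$. Let $a'$ have the same profile as $a$ and the least possible height $\eta'$. By the inductive hypothesis, both $E(a,a')$ and $V^\pm_{\pi(\eta')+1}(\sigma,a')$ hold, with the sign of the test.

The profile of $a'$ is counted in $\pi(\eta)$ but not in $\pi(\eta')$, so $\pi(\eta')+1\le\pi(\eta)$. Hence the replacement of the test in $V^\pm_{\pi(\eta)+1}$ holds. The proof conditions are monotone in their tests, and (1) follows. Statement (2) follows from (1) for all heights up to $\eta$, decisiveness and $\pi(\eta)\le\Pi$.

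Thus, at the end, $V^\pm(\sigma,x)$ holds iff $D_\sigma\vdash\pm\partial x$. For the goal $\pm\partial q$, the output condition $\exists\sigma\,V^\pm(\sigma,q)$ is exact. ∎

### 5.3 Minimal change

The authors of [1] also ask for conditions that guarantee a revision to be minimal. When size is the number of changed preferences, tags cannot estimate the minimum, even if a revision is known to exist.

**Corollary 19.** *Let $M>k\ge1$. For each canonical case and each tag system of arity at most $k$, there are two instances, both accepted or both not accepted, such that one needs at most $k$ changes and the other needs exactly $M$.*

*Proof.* To each theory in the proof of Theorem 15 add the rules $\Rightarrow u_i$ and $\Rightarrow\neg u_i$ for new atoms $u_1,\dots,u_M$, and the rule $u_1,\dots,u_M\Rightarrow g$. Give the new elements level $0$ and let all the maps fix them. We still have a $(k,N)$-family, so Lemma 9 applies.

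Without preferences the new rule for $g$ is discarded. So the premises of the canonical cases still hold, and the same $k$ changes succeed in $D_0$. In $D_1$, each goal requires $g$ to be proved, and hence every $u_i$. This takes one new preference for each $i$, and these $M$ preferences suffice. ∎

## 6 Related Work

The closest work is [1], from which we take the problem, the canonical cases and the clause gadget of Theorem 17. Its NP-completeness theorem is developed in [2,3]. Our references to numbered statements, including Example 1's correction, concern the version [1]. Earlier, Inoue and Sakama [10] studied the abduction of priorities that yield an intended conclusion. We know of no previous unconditional bound on the tags needed for preference revision.

Our methods come from finite model theory. Tag systems are a counting version of the iterative relational queries of Chandra and Harel [6]. Proposition 7 uses the usual device of turning parameters into arguments. The movable defect is the idea of Cai, Fürer and Immerman [7], and the bijections in Lemma 9 follow Hella's games [8].

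Linear equations over finite fields, and 3-SAT, are known not to be definable in counting logic with a bounded number of variables [11,12]. Together with the reduction of [1], this offers another route to the qualitative statement of Corollary 16 for contraction. It does not give Theorem 15. There the number of changes stays fixed while the conditions may use any number of variables, and by Proposition 7 a bounded number of variables does distinguish our two theories.

Arity hierarchies for fixed-point logics were proved by Dublish and Maheshwari [13] and by Grohe [9]. Controlling relations of bounded arity by automorphisms, as in property (C), is central to Grohe's proof. His separating queries require recursion through tuples. In our problem a recursion through single literals is enough once $k$ parameters are fixed, so what has to be shown is that every parameter costs one unit of arity. The circuit of Section 4.3 is built for this purpose: $k$ suitable elements determine the values of all its wires, yet no $k$ elements reveal a linear dependence across two separating levels.

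## 7 Conclusions and further work

We have determined the reach of proof tags as a method for recognising revisions of preferences. Tags of arity $k+1$ recognise all revisions by $k$ changes, and no iteration of first-order or counting conditions does so with smaller arity. On loop-free theories with a fixed number of conflicts, binary tags suffice, although the conditions we give grow very quickly with that number.

These results concern definability and do not bound running time. The lower bounds rely on the conditions having no access to an ordering of the rules and making no arbitrary choices, as is the case for the tags of [1].

Two questions seem natural. The first is whether standard binary systems remain exact for a fixed number of conflicts when loops are allowed. The second is whether the threshold $k+1$ holds for the ambiguity propagating variants of Defeasible Logic, where the unresolved conflicts (R1) would interfere with the rest of our construction.
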